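# The Label Complexity of Replicable Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner saves labels by choosing which examples to query. A replicable learner returns the same hypothesis when it is rerun on fresh data with the same random seed. Hira, Kau and Sorrell combined the two properties for a finite class $C$, with label bounds that multiply the disagreement coefficient $\Theta$, or its square, by $\log^2|C|/\rho^2$. We show that in the realizable setting replicability costs no labels at all. In the agnostic setting, with optimal error $\nu\ge\varepsilon$, we give a proper $\rho$-replicable learner that uses
$$O\Big(\frac{\nu^2\log^2|C|}{\varepsilon^2\rho^2}\Big)+\tilde O\Big(\Theta\,\frac{\nu}{\varepsilon}\log|C|\Big)$$
labels at constant confidence. For $\nu\ge32\varepsilon$, we prove that the first term is optimal up to a constant factor and the second up to logarithmic factors.

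## 1 Introduction

In many applications examples are cheap and annotations are expensive. Active learning addresses this imbalance by letting the learner decide which labels to request. Replicability (Impagliazzo et al., 2022) addresses a different concern: a second team, using its own data and a published seed, should recover exactly the same model. For passive learners this guarantee is known to be costly, so it is natural to ask how much of the cost remains when labels can be chosen.

Hira, Kau and Sorrell (2024), henceforth HKS, initiated the study of this question. Let $\varepsilon$ be the target excess error, $\delta$ the failure probability, and $\rho$ the permitted probability that two runs disagree. After boosting, their algorithms RepliCAL and ReplicA² use
$$\tilde O\Big(\frac{\Theta\log^2|C|}{\rho^2}\Big)\qquad\text{and}\qquad \tilde O\Big(\Theta^2\Big(1+\frac{\nu^2}{\varepsilon^2}\Big)\frac{\log^2|C|}{\rho^2}\Big)\tag{1}$$
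labels in the realizable and agnostic settings, respectively. These are the best bounds we know of, and HKS expected them to be nearly tight. We show that both can be improved substantially.

### 1.1 Our Results

**Realizable learning.** Every active learner for a finite class can be made $\rho$-replicable with no change in its label complexity, accuracy or confidence (Theorem 1). The optimal replicable and non-replicable label complexities are therefore equal for every finite class. In particular, the first bound in (1) can be replaced by the ordinary CAL bound, which is linear in $\log|C|$ and does not involve $\rho$.

Like HKS, Theorem 1 treats unlabeled data as free, and it may use exponentially many unlabeled points. Theorem 2 uses only polynomially many, and with probability $1-\delta$ its label count is still bounded independently of $\rho$.

**Agnostic learning.** Theorem 3 replaces the product in the second bound of (1) by a sum. The term containing $1/\rho^2$ has no dependence on $\Theta$. The other term is linear in $\Theta$, $\nu/\varepsilon$ and $\log|C|$, up to logarithms. The learner is proper and uses polynomially many unlabeled points. Theorem 4 gives matching lower bounds for $\nu\ge32\varepsilon$.

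The main new tool is a procedure that approximates a Gibbs distribution on $C$ by repeatedly halving a bound on a Rényi divergence. Each round uses the current approximation to learn where the next labels should be requested.

### 1.2 Related Work

Disagreement-based active learning goes back to CAL (Cohn et al., 1994) and A² (Balcan et al., 2009); see Hanneke (2014). Without replicability, Hanneke (2025) removed the disagreement coefficient from the leading term of the agnostic label complexity. Theorem 3 establishes the analogous phenomenon for replicable learners, by a different method. Huang et al. (2015) choose query probabilities to control the variance of importance-weighted estimates, and Price and Zhou (2023) use multiplicative weights to select queries. Our estimator draws on both ideas. Its update has the product form of Cesa-Bianchi et al. (2007).

Passive replicable learning of finite classes was studied by Bun et al. (2023), Banihashem et al. (2026) and Larsen et al. (2026). Zhang (2026) determined the worst-case realizable rate, which is of order $(\log^2|C|/\rho^2+\log(1/\delta))/\varepsilon$. Correlated sampling from exponential weights is an established route to replicability (see Hopkins, Liu, Ye and Yoshida, 2025). For a known marginal, Zhang combines it with a control variate based on the mistakes of an anchor hypothesis. We use the same control variate.

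Hopkins, Impagliazzo and Ye (2025) study passive learners whose runs share unlabeled examples. They obtain nearly matching bounds of order $d^2/(\varepsilon^2\rho^2)$ in VC dimension $d$. Our runs share only a seed, and our lower bound must allow adaptive queries. Its proof follows the boundary-crossing approach of Impagliazzo et al. (2022) and Hopkins et al. (2024), with an integration by parts familiar from fingerprinting arguments.

### 1.3 Organization

Section 2 fixes the model. Sections 3 and 4 treat the realizable and agnostic settings, and Section 5 lists open questions. The appendices contain a table of symbols and the proofs of the theorems.

## 2 Background

### 2.1 Active Learning Theory

Let $C$ be a finite class of at least two hypotheses $h:X\to\{0,1\}$. Let $P$ be a distribution on $X\times\{0,1\}$ with marginal $D$, and write $\mathrm{err}(h)=P(h(x)\ne y)$.

A learner receives a pool of $u$ independent examples with hidden labels, where $u$ is a finite number of its choice. It then reveals labels adaptively. It has *label complexity* $m$ if it never reveals more than $m$ labels, and it is *proper* if its output lies in $C$.

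Throughout, $\varepsilon,\delta,\rho\in(0,1/2]$ and $L=\ln(2|C|)$. Logarithms inside $O(\cdot)$ are taken to be at least 1. The notation $\tilde O$ hides factors polylogarithmic in the numerical parameters and in $\log|C|$.

#### 2.1.1 Disagreement Coefficient

Put $d(h,h')=D(h\ne h')$ and $B(h,s)=\{h'\in C:d(h,h')\le s\}$. For $V\subseteq C$, let $DIS(V)$ be the set of points on which $V$ is not unanimous, and let $\Delta(V)=D(DIS(V))$.

For $\Theta\ge1$, the family $\mathcal P(\Theta,\nu)$ consists of those $P$ for which some error minimizer $h^*\in C$ satisfies
$$\mathrm{err}(h^*)\le\nu,\qquad \Delta(B(h^*,s))\le\Theta s\quad\text{for all }s>0.$$
The realizable setting is $\nu=0$, where we write $c=h^*$. An *$(\varepsilon,\delta)$-learner* for a family returns, for each $P$ in the family, a hypothesis of error at most $\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$. As in HKS, algorithms are given $\Theta$ and $\nu$.

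Let $U$ be the uniform distribution on the indices of the pool. A subscript $U$ means that a quantity is computed on the pool. Thus $d_U$, $B_U$ and $\Delta_U$ are available without labels, whereas $\mathrm{err}_U$ is not. Draws from the pool are made with replacement.

**Lemma 1.** *Let $P\in\mathcal P(\Theta,\nu)$, $\gamma,\beta\in(0,1)$ and $u=\lceil\gamma^{-2}\ln(6|C|/\beta)\rceil$. With probability at least $1-\beta$,*
$$\max_{h\in C}|\mathrm{err}_U(h)-\mathrm{err}(h)|\le\gamma,\qquad \Delta_U(B_U(h^*,s))\le3\Theta s\quad\text{for all }s\ge\gamma.\tag{2}$$

*Proof.* There are at most $3|C|$ events of the forms $\{h(x)\ne y\}$, $\{h\ne h^*\}$ and $DIS(B(h^*,s))$. By Hoeffding's inequality, with probability at least $1-\beta$ all their empirical frequencies are accurate to within $\gamma$. In that case $B_U(h^*,s)\subseteq B(h^*,s+\gamma)$, so $\Delta_U(B_U(h^*,s))\le\Theta(s+\gamma)+\gamma\le3\Theta s$. ∎

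#### 2.1.2 CAL Algorithm

CAL maintains a version space $V$, initially $C$. In each round it labels points drawn from $DIS(V)$ and discards the inconsistent hypotheses. With a label budget, it is a proper $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,0)$ with label complexity
$$O\Big(\Theta\log\frac1\varepsilon\cdot\log\frac{|C|\log(1/\varepsilon)}{\delta}\Big)\tag{3}$$
(Hsu, 2010; Hanneke, 2014).

### 2.2 Replicability in Learning

A learner is *$\rho$-replicable* on a family if, for every $P$ in the family, two runs with independent pools and a common random seed return different hypotheses with probability at most $\rho$.

We use *correlated sampling* (Kleinberg and Tardos, 2002; Holenstein, 2007). For every finite set there is a map $\mathrm{CS}(p;b)$, taking a distribution $p$ on that set and a random seed $b$, such that $\mathrm{CS}(p;b)$ has law $p$ and
$$\Pr_b[\mathrm{CS}(p;b)\ne\mathrm{CS}(p';b)]\le\|p-p'\|_1\qquad\text{for all }p,p'.\tag{4}$$

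## 3 Replicable Active Realizable Learning

### 3.1 Algorithm

The *type* of a point $x$ is the vector $\tau(x)=(h(x))_{h\in C}$. Let $M\le\min\{|X|,2^{|C|}\}$ be the number of types, and fix a representative $x_\tau$ of each type.

Two runs generally see different points, but unlabeled data lets them agree on a random sequence of types. In the realizable setting the type determines the label, so the runs also obtain the same answers.

**Algorithm 1.** The input is a learner $\mathcal A$ with pool size $u$. The seed is $(b_0,\dots,b_u)$.

1. Draw $u$ batches, each of $k=\lceil2Mu^2/\rho^2\rceil$ unlabeled points.
2. Let $\hat D_i$ be the empirical distribution of types in batch $i$, and set $\tau_i=\mathrm{CS}(\hat D_i;b_i)$.
3. Run $\mathcal A$ with seed $b_0$ on the pool $(x_{\tau_1},\dots,x_{\tau_u})$. When it requests label $i$, query a point of type $\tau_i$ in batch $i$ and pass on the answer.
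4. If $\mathcal A$ returns $f$, return $x\mapsto f(x_{\tau(x)})$. This equals $f$ whenever $f\in C$.

### 3.2 Theoretical Analysis

**Theorem 1.** *Let $C$ be finite and $1\le\Theta\le\infty$. Suppose $\mathcal P(\Theta,0)$ has an $(\varepsilon,\delta)$-learner with label complexity $m$. Then for every $\rho$ it has a $\rho$-replicable $(\varepsilon,\delta)$-learner with label complexity $m$, which is proper if the original learner is. In particular, a proper $\rho$-replicable learner attains the bound (3).*

Here $\Theta=\infty$ gives the family of all realizable distributions. Algorithm 1 makes one query for each query of $\mathcal A$, so the theorem follows from two lemmas, proved in Appendix B.

**Lemma 2.** *If $\mathcal A$ is an $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,0)$, so is Algorithm 1.*

**Lemma 3.** *Algorithm 1 is $\rho$-replicable on realizable distributions.*

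### 3.3 Polynomially Many Unlabeled Points

The number of types can be very large. A second algorithm avoids this dependence. It uses a random threshold and a random order, as do Bun et al. (2023) and HKS. However, it applies them to pool distances, which require no labels.

The seed supplies a uniform $v\in[\varepsilon/4,\varepsilon/2]$ and an independent uniform ordering of $C$. For $a:C\to[0,1]$ with $\min a=0$, let $F[a]$ be the first $h$ in this ordering with $a(h)\le v$.

**Algorithm 2.** Set $\beta=\min\{\delta,\rho\}/4$, $\gamma=\varepsilon\beta/(16L)$ and $N=\lceil\log_2(64L/(\varepsilon\delta))\rceil$.

1. Draw a pool of the size in Lemma 1.
2. Run CAL on the pool, with $\lceil6\Theta\ln(4|C|N/\delta)\rceil$ draws per round.
3. Stop as soon as $F[d_U(\cdot,g)]$ is the same for all $g$ in the version space, and return this hypothesis.

**Theorem 2.** *Algorithm 2 is a proper $\rho$-replicable $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,0)$. Its pool size is polynomial in $\log|C|$, $1/\varepsilon$, $1/\delta$ and $1/\rho$. With probability at least $1-\delta$, the number of labels it requests is*
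$$O\Big(\Theta N\log\frac{|C|N}{\delta}\Big),\qquad N=O\Big(\log\frac{\log|C|}{\varepsilon\delta}\Big).$$

### 3.4 Comparison to Passive Learning

Unlabeled data alone does not explain these results. Even with a known marginal, passive replicable learning needs roughly $\log^{3/2}|C|$ labels in the worst case, and on long chains of thresholds its cost grows linearly in $1/\rho$ (Larsen et al., 2026; Zhang, 2026). The ability to choose queries removes both overheads.

## 4 Replicable Active Agnostic Learning

### 4.1 Algorithm

With noise, the type of a point no longer determines its label. Instead, each run approximates the Gibbs distribution $\pi_P(h)\propto e^{-\lambda\,\mathrm{err}(h)}$ and finishes with correlated sampling. The intermediate steps of two runs need not agree. The parameters for this section are
$$\lambda=\frac{4L}{\varepsilon},\qquad \beta=\frac{\min\{\delta,\rho\}}{12},\qquad \gamma=\frac{\varepsilon\rho^2}{256L^2},\qquad \ell=\ln\frac{2|C|}{\beta},$$
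$$N=\Big\lceil\log_2\frac1\gamma\Big\rceil,\qquad J=\Big\lceil\log_2\frac{1024L}{\rho^2}\Big\rceil,\qquad r=11(\nu+\gamma),\qquad w=2r+\varepsilon.$$

For a distribution $p$ on $C$, define the *trimmed* distribution
$$\Psi(p)(h)=\big(a\,p(h)-1/|C|\big)_+,$$
where $a>0$ is chosen to make the total mass 1. Appendix C.3 shows that $a$ exists and is unique. Trimming makes the output insensitive to which poor hypotheses a run has discarded.

**Algorithm 3.**

1. Draw a pool of the size in Lemma 1.
2. *Localize.* Start with any $g\in C$ and $s=1$. While $s\ge10(\nu+\gamma)$:
   - Label $\lceil60\Theta(\ell+\ln N)\rceil$ uniform draws from the pool points in $DIS(B_U(g,s))$, if there are any.
   - Replace $g$ by a member of $B_U(g,s)$ with the fewest mistakes on these draws, and halve $s$.
3. *Prune.* Let $V_0=B_U(g,w)$. Compute $\hat e=\mathrm{Estimate}(\mathrm{Unif}(V_0),16\ell/\varepsilon,\ell)$, and let $V=\{h\in V_0:\hat e(h)\le\min\hat e+\varepsilon/2\}$.
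4. *Refine.* Let $p_0=\mathrm{Unif}(V)$. For $j=0,\dots,J-1$:
   - Compute $\hat e=\mathrm{Estimate}(p_j,8\lambda,2^{-j}L)$.
   - Let $p_{j+1}(h)\propto e^{-\lambda\hat e(h)}$ on $V$.
5. Return $\mathrm{CS}(\Psi(p_J);b)$, where $b$ is a part of the seed used nowhere else.

If the label bound of Theorem 3 is about to be exceeded, the algorithm stops and returns a fixed member of $C$.

To describe the subroutine, put
$$A_h=\{i:h(x_i)\ne g(x_i)\},\qquad R=\bigcup_{h\in V_0}A_h,\qquad z(i)=\mathbf 1[g(x_i)\ne y_i].$$
Let $\mu(A)=\int_Az\,dU$ be the measure of the mistakes of $g$. On $A_h$ exactly one of $g$ and $h$ is wrong, so
$$e(h):=\mathrm{err}_U(h)-\mathrm{err}_U(g)=U(A_h)-2\mu(A_h).\tag{5}$$
Only $\mu$ is unknown. The subroutine first learns a query density adapted to $\mu$, and then samples from that density.

**Estimate$(p,\sigma,\phi)$.** Here $p$ is a distribution on $V_0$ and $\sigma,\phi>0$. If $R$ is empty, return $\hat e=0$. Otherwise:

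1. Set $n=4\sigma$, $K=2\sigma r/\phi$, $T=\lceil nU(R)\rceil$ and $\omega_1=p$.
2. For $t=1,\dots,T$, draw $i_t$ uniformly from $R$, query its label, and set
$$q_t(i)=\frac{\sum_h\omega_t(h)\mathbf 1_{A_h}(i)}{\sum_h\omega_t(h)},\qquad \omega_{t+1}(h)=\omega_t(h)\Big(1+\frac{z(i_t)\mathbf 1_{A_h}(i_t)}{1+Kq_t(i_t)}\Big).$$
3. Set $Q=1+\frac KT\sum_{t\le T}q_t$ on $R$, $Z=\int_RQ\,dU$ and $T'=\lceil nZ\rceil$.
4. Draw $i'_1,\dots,i'_{T'}$ independently from the distribution $Q\,dU/Z$ on $R$, and query their labels. For $h\in V_0$ return
$$\hat e(h)=U(A_h)-2\hat\mu_h,\qquad \hat\mu_h=\frac Z{T'}\sum_{t\le T'}\frac{z(i'_t)\mathbf 1_{A_h}(i'_t)}{Q(i'_t)}.$$

### 4.2 Theoretical Analysis

**Theorem 3.** *For every finite $C$ and $\nu\ge0$, Algorithm 3 is a proper $\rho$-replicable $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,\nu)$ with label complexity*
$$O\left(\frac{\nu(\nu+\varepsilon)}{\varepsilon^2}\Big(\frac{\log^2|C|}{\rho^2}+\log\frac1\delta\Big)+\Theta\,\frac{\nu+\varepsilon}{\varepsilon}\,N\log\frac{|C|N}{\rho\delta}\right),$$
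*where $N=O\big(\log\frac{\log|C|}{\varepsilon\rho}\big)$. Its pool size is polynomial in $\log|C|$, $1/\varepsilon$, $1/\rho$ and $\log(1/\delta)$.*

The analysis rests on the following property of the subroutine.

**Lemma 4.** *Fix the pool and a hypothesis $g$ with $\mathrm{err}_U(g)\le r$. Then $\mathrm{Estimate}(p,\sigma,\phi)$ requests at most*
$$8\sigma U(R)+8\sigma^2rw/\phi+2$$
*labels, and for either choice of sign its output satisfies*
$$\mathbb E\sum_hp(h)\,e^{\pm\sigma(\hat e(h)-e(h))}\le e^{\phi}.$$

The coefficient $\Theta$ enters this label bound only through $U(R)$, and that term does not depend on $\phi$. We can therefore drive $\phi$ down to order $\rho^2$ without multiplying $\Theta$ by $1/\rho^2$. Accuracy and replicability are then established separately.

**Lemma 5.** *Algorithm 3 is an $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,\nu)$.*

**Lemma 6.** *Algorithm 3 is $\rho$-replicable on $\mathcal P(\Theta,\nu)$.*

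Appendix C proves the three lemmas and counts the labels.

### 4.3 Lower Bounds

**Theorem 4.** *Let $H\ge2$, $32\varepsilon\le\nu\le1/2$ and $\delta,\rho\le1/80$. The following hold for every pool size, even if the learner knows $D$.*

*(a) For some class with $|C|\le H$, every $\rho$-replicable $(\varepsilon,\delta)$-learner for $\mathcal P(4,\nu)$, proper or not, has label complexity*
$$\Omega\Big(\frac{\nu^2\log^2H}{\varepsilon^2\rho^2}\Big).$$

*(b) Let $20\le\Theta\le\min\{H,1/\nu\}$. For some class with $|C|\le H$, every proper $(\varepsilon,\delta)$-learner for $\mathcal P(\Theta,\nu)$ has label complexity*
$$\Omega\Big(\Theta\,\frac\nu\varepsilon\cdot\frac{\log H}{\log\Theta}\Big).$$

Part (b) is a standard search argument that does not involve replicability. We include it to complete the comparison.

### 4.4 Comparison to Earlier Bounds

Fix $\delta$, and take the other parameters in the range of Theorem 4(b). By Theorems 3 and 4, the worst-case label complexity of proper replicable learning over classes of size at most $H$ is of order
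$$\frac{\nu^2\log^2H}{\varepsilon^2\rho^2}+\Theta\,\frac\nu\varepsilon\log H,$$
up to logarithmic factors in the second term only. The first term is the cost of replicability, and it is smaller than the bound of HKS by a factor $\Theta^2$. The second term is paid by every proper learner.

## 5 Conclusions and Future Work

For finite classes, replicability is free in labels when there is no noise. When $\nu\ge32\varepsilon$, its worst-case cost is an additive term that does not involve the disagreement coefficient.

We have not determined the optimal rate for $0<\nu\ll\varepsilon$. We also do not know whether a polynomial pool allows the bound (3) as a strict label budget: Theorem 2 bounds the label count only with high probability, and Theorem 3 at $\nu=0$ retains a polylogarithmic dependence on $1/\rho$. Finally, our algorithms enumerate $C$, and efficient versions for structured classes would be of interest.

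## A Symbols

| Symbol | Meaning |
|---|---|
| $\varepsilon,\delta,\rho$ | Accuracy, failure and replicability parameters |
| $\Theta,\nu$ | Bounds on the disagreement coefficient and the optimal error |
| $U,\gamma$ | Uniform distribution on the pool, and its accuracy in (2) |
| $g,\mu,r$ | Anchor hypothesis, measure of its mistakes, and bound on its pool error |
| $V_0,w,R$ | Ball around the anchor, its radius, and its disagreement region in the pool |
| $V$ | Version space after pruning |
| $\lambda,\Psi$ | Inverse temperature and trimming map |

## B Replicable Active Realizable Learning

### B.1 Proof of Lemma 2

Let $P'$ be the law of $(x_{\tau(x)},y)$ under $P$. Replacing a point by its representative changes no prediction of any $h\in C$. All errors, distances and disagreement masses of members of $C$ are therefore preserved, and $P'\in\mathcal P(\Theta,0)$.

The types $\tau_1,\dots,\tau_u$ are independent of one another and of $b_0$. Moreover,
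$$\Pr[\tau_i=\tau]=\mathbb E\hat D_i(\tau)=D_\tau,$$
where $D_\tau$ is the mass of type $\tau$. The answer to request $i$ is almost surely $c(x_{\tau_i})$. Hence $\mathcal A$ is run on an exact i.i.d. sample from $P'$. The error of the returned function under $P$ equals the error of $f$ under $P'$, which is at most $\varepsilon$ with probability at least $1-\delta$. ∎

### B.2 Proof of Lemma 3

Let primes denote the second run. The difference $\hat D_i(\tau)-\hat D'_i(\tau)$ has mean zero and variance at most $2D_\tau/k$. By (4) and the Cauchy–Schwarz inequality,
$$\Pr[\tau_i\ne\tau_i']\le\mathbb E\|\hat D_i-\hat D_i'\|_1\le\sum_\tau\sqrt{2D_\tau/k}\le\sqrt{2M/k}\le\rho/u.$$
So all $u$ types agree with probability at least $1-\rho$. The two copies of $\mathcal A$ then have the same pool, labels and seed, and they return the same output. ∎

### B.3 Proof of Theorem 2

**Stability of the rounding.** We use the harmonic-sum argument of Călinescu et al. (2001). Call $a$ *$s$-stable* if $F[a']=F[a]$ for every $a':C\to[0,1]$ with $\min a'=0$ and $\|a-a'\|_\infty\le s$. We claim that for fixed $a$,
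$$\Pr[a\text{ is not }s\text{-stable}]\le16Ls/\varepsilon.\tag{6}$$

Enumerate $C$ so that $a(h_1)\le a(h_2)\le\cdots$. Let $h_j$ be the first hypothesis in the random ordering with $a(h_j)\le v+s$. If $a(h_j)\le v-s$, then $F[a']=h_j$ for every admissible $a'$. Otherwise $|v-a(h_j)|\le s$, and $h_j$ precedes $h_1,\dots,h_{j-1}$. For each fixed $j$ these two events are independent, with probabilities at most $8s/\varepsilon$ and $1/j$. Since $\sum_{j\le|C|}1/j\le2L$, (6) follows.

**Accuracy and replicability.** While $\Delta_U(V)>0$, every round removes a hypothesis from the version space $V$. Once $\Delta_U(V)=0$, the stopping rule is met. The algorithm therefore terminates. Since $c$ always remains in $V$, the output is $F[d_U(\cdot,c)]=F[\mathrm{err}_U]$.

Under (2), this output has error at most $v+\gamma\le\varepsilon$. If in addition $\mathrm{err}$ is $\gamma$-stable, the output equals $F[\mathrm{err}]$, which depends only on $P$ and the seed. By Lemma 1 and (6), each run deviates from $F[\mathrm{err}]$ with probability at most $2\beta\le\rho/2$.

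**Labels.** Fix a pool satisfying (2), and let $s_0=\varepsilon\delta/(64L)\ge\gamma$. Suppose $V\subseteq B_U(c,s)$ for some $s\ge\gamma$. Then $\Delta_U(V)\le3\Theta s$. Any $h\in V$ with $d_U(h,c)>s/2$ is therefore refuted by each draw with probability at least $1/(6\Theta)$. It survives the round with probability at most $\delta/(4|C|N)$.

Apply this with $s=1,1/2,\dots,2^{-(N-1)}$, all of which exceed $s_0$. Except with probability $\delta/4$, after $N$ rounds the algorithm has stopped or $V\subseteq B_U(c,s_0)$. By (6), $\mathrm{err}_U$ is $s_0$-stable except with probability $\delta/4$. Since $\|d_U(\cdot,g)-\mathrm{err}_U\|_\infty\le d_U(g,c)$, the stopping rule is then met. The total failure probability is at most $\beta+\delta/2\le\delta$. ∎

## C Replicable Active Agnostic Learning

We analyze Algorithm 3 without its label cap. Section C.2 defines a good event $\mathcal E$, and Section C.4 shows that the cap is not reached on $\mathcal E$. Our failure bounds count the whole complement of $\mathcal E$ as failure, so they also hold with the cap.

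### C.1 Proof of Lemma 4

If $R$ is empty, then $\hat e=e=0$. Assume it is not. Every $h\in V_0$ has $U(A_h)\le w$, so $\int q_t\,dU\le w$ and $Z\le U(R)+Kw$. Hence $T+T'\le2nU(R)+nKw+2$, which is the stated label bound.

Define $\eta_h=\int_{A_h}Q^{-1}\,d\mu$. We first bound the exponential moments of $\eta_h$, and then show that $\eta_h$ controls the estimation error.

**Part 1: the query density.** We prove that
$$\mathbb E\sum_hp(h)e^{n\eta_h/4}\le e^\phi.\tag{7}$$
Put $n'=T/U(R)\ge n$ and $W_t=\sum_h\omega_t(h)$. The update gives
$$\frac{W_{t+1}}{W_t}=1+\frac{z(i_t)q_t(i_t)}{1+Kq_t(i_t)}\le1+\frac{z(i_t)}K.$$
The variables $z(i_t)$ are independent, with mean $\mu(R)/U(R)\le r/U(R)$. Therefore
$$\mathbb EW_{T+1}\le e^{n'r/K}.\tag{8}$$

Write the update as $\omega_{t+1}(h)=\omega_t(h)(1+G_t(h))$, where
$$G_t(h)=\frac{z(i_t)\mathbf 1_{A_h}(i_t)}{1+Kq_t(i_t)}\in[0,1].$$
Given $i_1,\dots,i_{t-1}$, the conditional mean of $G_t(h)$ is
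$$\bar G_t(h)=\frac1{U(R)}\int_{A_h}\frac{d\mu}{1+Kq_t}.$$
Convexity of $x\mapsto1/(1+Kx)$ gives $\sum_t\bar G_t(h)\ge n'\eta_h$.

Since $1/(1+x)\le1-x/2$ on $[0,1]$, each factor of
$$Y_h=\prod_{t\le T}\frac{e^{\bar G_t(h)/2}}{1+G_t(h)}$$
has conditional mean at most 1. Thus $\mathbb EY_h\le1$. Also $\omega_{T+1}(h)Y_h\ge p(h)e^{n'\eta_h/2}$, so
$$p(h)e^{n'\eta_h/4}\le\sqrt{\omega_{T+1}(h)}\,\sqrt{p(h)Y_h}.$$
Sum over $h$, take expectations, and apply Cauchy–Schwarz and (8):
$$\mathbb E\sum_hp(h)e^{n'\eta_h/4}\le e^{n'r/(2K)}.$$
Jensen's inequality for $x\mapsto x^{n/n'}$ gives the same bound with $n$ in place of $n'$. Since $nr/(2K)=\phi$, this proves (7).

**Part 2: the estimate.** Condition on $Q$ and fix $h$. Then $\hat\mu_h=\sum_{t\le T'}X_t$ is a sum of independent variables. They lie in $[0,1/n]$, because $Q\ge1$ and $Z/T'\le1/n$. Moreover,
$$\sum_t\mathbb EX_t=\mu(A_h),\qquad \sum_t\mathbb EX_t^2=\frac Z{T'}\,\eta_h\le\frac{\eta_h}n.$$
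We have $2\sigma X_t\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Consequently,
$$\mathbb E\big[e^{\pm2\sigma(\hat\mu_h-\mu(A_h))}\mid Q\big]\le e^{4\sigma^2\eta_h/n}=e^{n\eta_h/4}.$$
By (5), $\hat e(h)-e(h)=-2(\hat\mu_h-\mu(A_h))$. Averaging over $h\sim p$ and using (7) finishes the proof. ∎

### C.2 Proof of Lemma 5

Fix a pool satisfying (2), so that $\mathrm{err}_U(h^*)\le\nu+\gamma$. Write $\mathrm{exc}(h)=\mathrm{err}_U(h)-\min_C\mathrm{err}_U$.

**Localization.** We show that step 2 maintains $d_U(g,h^*)\le s$. This holds initially. If it holds at the start of a round, then
$$h^*\in B_U(g,s)\subseteq B_U(h^*,2s),$$
so the sampled region has mass at most $6\Theta s$. If that region is empty, every member of the ball is at pool distance zero from $h^*$, and the invariant persists.

Otherwise, consider $h\in B_U(g,s)$ with $d_U(h,h^*)>s/2$. For one draw, let $\zeta=\mathbf 1[h(x)\ne y]-\mathbf 1[h^*(x)\ne y]$ and $\alpha=\Pr[\zeta\ne0]$. Then $\alpha\ge1/(12\Theta)$. Since $s/2\ge5\,\mathrm{err}_U(h^*)$, we also have $\Pr[\zeta=-1]\le\alpha/5$. Hence
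$$\mathbb E2^{-\zeta}\le1-\tfrac12\cdot\tfrac45\alpha+\tfrac15\alpha\le e^{-1/(60\Theta)}.$$
By Markov's inequality, the probability that $h$ makes no more mistakes than $h^*$ in this round is at most $e^{-\ell}/N$. There are at most $N$ rounds, so the invariant fails with probability at most $|C|e^{-\ell}\le\beta$.

At exit, $d_U(g,h^*)<10(\nu+\gamma)$. It follows that $V_0\subseteq B_U(h^*,2w)$, and that
$$\mathrm{err}_U(g)\le r,\qquad U(R)\le6\Theta w.\tag{9}$$
Furthermore, $V_0$ contains every $h$ with $\mathrm{exc}(h)\le\varepsilon$, since such an $h$ satisfies $d_U(h,g)\le\mathrm{err}_U(h)+\mathrm{err}_U(g)\le2r+\varepsilon$.

**Pruning.** In step 3, let $\xi=\hat e-e$ and $\sigma=16\ell/\varepsilon$. If $|\xi(h)|>\varepsilon/8$ for some $h$, then the average of $e^{\sigma\xi}+e^{-\sigma\xi}$ over $V_0$ exceeds $e^{2\ell}/|C|$. By Lemma 4 and Markov's inequality, this has probability at most $2|C|e^{-\ell}=\beta$. If it does not occur, then
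$$\{h:\mathrm{exc}(h)\le\varepsilon/4\}\subseteq V\subseteq\{h:\mathrm{exc}(h)\le3\varepsilon/4\}.\tag{10}$$

Let $\mathcal E$ be the event that (2), (9) and (10) all hold. It is determined by steps 1–3 and has probability at least $1-3\beta\ge1-\delta$. The output lies in $V$, so on $\mathcal E$ its true excess error is at most $3\varepsilon/4+2\gamma\le\varepsilon$. ∎

### C.3 Proof of Lemma 6

Let $\pi_U(h)\propto e^{-\lambda\,\mathrm{err}_U(h)}$ on $C$, and let $\pi$ be $\pi_U$ conditioned on $V$. Condition on any outcome of steps 1–3 in $\mathcal E$.

**Part 1: refinement.** For a distribution $p$ with support $V$, define
$$\chi(p)=\sum_{h\in V}\frac{\pi(h)^2}{p(h)}.$$
Thus $\ln\chi(p)$ is the Rényi divergence of order two. With $\phi_j=2^{-j}L$, we prove by induction that
$$\mathbb E\chi(p_j)\le e^{\phi_j}.\tag{11}$$
The base case is $\chi(p_0)\le|V|\le e^L$.

In round $j$, let $\xi=\hat e-e$ and $S_\pm=\sum_hp_j(h)e^{\pm8\lambda\xi(h)}$. Lemma 4 gives $\mathbb E[S_\pm\mid p_j]\le e^{\phi_j}$. Since $p_{j+1}\propto\pi e^{-\lambda\xi}$,
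$$\chi(p_{j+1})=\Big(\sum_h\pi(h)e^{\lambda\xi(h)}\Big)\Big(\sum_h\pi(h)e^{-\lambda\xi(h)}\Big).$$
By Jensen's inequality and then Cauchy–Schwarz,
$$\sum_h\pi(h)e^{\pm\lambda\xi(h)}\le\Big(\sum_h\pi(h)e^{\pm4\lambda\xi(h)}\Big)^{1/4}\le\big(\chi(p_j)S_\pm\big)^{1/8}.$$
Multiplying the two bounds and using the AM–GM inequality gives
$$\chi(p_{j+1})\le\Big(\chi(p_j)\,\frac{S_++S_-}2\Big)^{1/4}.$$
The expression in parentheses has expectation at most $e^{2\phi_j}$. Another application of Jensen's inequality gives $\mathbb E\chi(p_{j+1})\le e^{\phi_j/2}$, proving (11).

Cauchy–Schwarz also gives $\|p-\pi\|_1^2\le\chi(p)-1$. Since $\phi_J\le\rho^2/1024$,
$$\mathbb E\|p_J-\pi\|_1\le\sqrt{e^{\phi_J}-1}\le2\sqrt{\phi_J}\le\rho/16.\tag{12}$$

**Part 2: trimming.** The function $a\mapsto\sum_h(ap(h)-1/|C|)_+$ is continuous, and it is strictly increasing wherever it is positive. It is at most 1 at $a=1$ and at least 1 at $a=2$. So the multiplier defining $\Psi(p)$ exists, is unique, and lies in $[1,2]$.

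Let $p,p'$ have multipliers $a\le a'$. Then $(\Psi(p)(h)-\Psi(p')(h))_+\le a(p(h)-p'(h))_+$ for every $h$. The $\ell_1$ distance between two distributions is twice the sum of the positive parts of their difference, so
$$\|\Psi(p)-\Psi(p')\|_1\le2\|p-p'\|_1.\tag{13}$$

If $\Psi(\pi_U)(h)>0$, then
$$e^{-\lambda\,\mathrm{exc}(h)}\ge\pi_U(h)>\frac1{2|C|}=e^{-L}.$$
Thus $\mathrm{exc}(h)<\varepsilon/4$, and $h\in V$ by (10). If $a$ is the multiplier of $\pi_U$, applying the multiplier $a\,\pi_U(V)$ to $\pi$ therefore produces the same trimmed vector. By uniqueness,
$$\Psi(\pi)=\Psi(\pi_U).\tag{14}$$

**Part 3: agreement.** By (2), $\pi_U\ge e^{-2\lambda\gamma}\pi_P$ pointwise. Hence $\|\pi_U-\pi_P\|_1\le4\lambda\gamma\le\rho/16$. Combining this with (12)–(14),
$$\mathbb E\|\Psi(p_J)-\Psi(\pi_P)\|_1\le\rho/4.$$

Let $h^\circ=\mathrm{CS}(\Psi(\pi_P);b)$, which depends only on $P$ and $b$. The seed $b$ is independent of steps 1–4. By (4), after removing the conditioning, a run fails to return $h^\circ$ with probability at most $3\beta+\rho/4\le\rho/2$. A union bound over the two runs completes the proof. ∎

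### C.4 Proof of Theorem 3

It remains to count the labels on $\mathcal E$. Step 2 uses $O(\Theta N(\ell+\log N))$ labels. By Lemma 4 and (9), step 3 uses
$$O\Big(\frac{\Theta w\ell}\varepsilon+\frac{rw\ell}{\varepsilon^2}\Big).$$
Since $\sum_{j<J}1/\phi_j\le2^J/L\le2048/\rho^2$, step 4 uses
$$O\Big(\frac{\Theta wLJ}\varepsilon+\frac{rwL^2}{\varepsilon^2\rho^2}\Big).$$

Now $w=O(\nu+\varepsilon)$, $J=O(N)$ and $L\le\ell$. So every term involving $\Theta$ is covered by the second term of the theorem.

In the remaining terms, substitute $r=11\nu+11\gamma$. The contribution of $\gamma$ is $O(w\ell/\varepsilon)$, which is again covered by the second term. The contribution of $\nu$ is covered by the first term, because $\ell=O(L^2/\rho^2+\log(1/\delta))$. With a suitable absolute constant, the cap is therefore never reached on $\mathcal E$. Lemmas 1, 5 and 6 give the other assertions. ∎

### C.5 Proof of Theorem 4(a)

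**Construction.** We use labels $\pm1$. Let $d=\lfloor\log_2H\rfloor$ and $a=16\varepsilon/\nu\le1/2$. The points $1,\dots,d$ have mass $2\nu/d$ each. The remaining mass lies on a point that always has label $+1$, where all hypotheses predict $+1$.

Let $C\subseteq\{\pm1\}^d$ be maximal among sets that are closed under negation and have pairwise Hamming distances greater than $d/4$. Every sign vector is within distance $d/4$ of $C$, since otherwise it could be added together with its negative.

For $t\in[-a,a]^d$, let $P_t$ have $\mathbb E[y\mid x=i]=t_i$. Then
$$\mathrm{err}(h)=\nu-\frac\nu d\langle h,t\rangle.$$
By symmetry of $C$, the optimal error is at most $\nu$. Distinct hypotheses are at distance greater than $\nu/2$, and $\Delta(C)\le2\nu$. Hence $P_t\in\mathcal P(4,\nu)$.

Take a learner with label complexity $m$, and let $\hat o\in\{\pm1\}^d$ be its output restricted to $1,\dots,d$. Draw $t$ uniformly from $[-a,a]^d$, independently of the seed.

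**Accuracy forces correlation.** For each sign vector fix a nearest codeword. The magnitudes $|t_i|$ have mean $a/2$ and are independent of the signs. Using the codeword assigned to $\mathrm{sign}(t)$ gives
$$\mathbb E\max_{h\in C}\langle h,t\rangle\ge\frac a2\cdot\frac d2.$$
A successful output falls short of this maximum by at most $\varepsilon d/\nu=ad/16$, and any output falls short by at most $2ad$. Thus
$$\mathbb E\langle\hat o,t\rangle\ge ad\,(3/16-2\delta).$$

For a fixed seed, let $f_o(t)$ be the probability that $\hat o=o$, and put $\kappa(t)=1-\max_of_o(t)$. Since $\kappa\le1-\sum_of_o^2$, replicability gives $\mathbb E\kappa\le\rho$.

Choose a nondecreasing $C^1$ function $\psi$ that equals 0 on $[0,1/2]$, equals 1 on $[3/4,1]$, and has $\psi'\le6$. Define
$$\Phi(t)=\sum_o\psi(f_o(t))\,o.$$
At most one summand is nonzero, so $\|\Phi\|_\infty\le1$. If $\kappa\le1/4$, then $\Phi$ is the most likely output. Whether or not $\kappa\le1/4$, the expectation of $\|\Phi-\hat o\|_\infty$ given $t$ and the seed is therefore at most $8\kappa$. As $\|t\|_1\le ad$,
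$$\mathbb E\langle\Phi(t),t\rangle\ge ad\,(3/16-2\delta-8\rho)\ge ad/16.\tag{15}$$

**Few labels force small derivatives.** Fix the seed. A transcript consists of the unlabeled pool and the distinct queried examples $(i_j,y_j)$, in order. Its probability is a factor independent of $t$, multiplied by $\prod_j(1+t_{i_j}y_j)/2$. Hence $f_o$ is a polynomial. At a fixed $t$, with $s_i=\mathrm{sign}(\partial_if_o(t))$,
$$\sum_i|\partial_if_o(t)|=\mathbb E\Big[\mathbf 1[\hat o=o]\sum_j\frac{s_{i_j}y_j}{1+t_{i_j}y_j}\Big].$$
The inner sum has at most $m$ terms. Given the past, each has mean zero and variance at most $1/(1-a^2)\le4/3$. By Cauchy–Schwarz, the right side is at most $\sqrt{4m/3}$.

We can have $\psi'(f_o)\ne0$ for at most one $o$, and only when $\kappa>1/4$. Therefore
$$\sum_i|\partial_i\Phi_i(t)|\le7\sqrt m\,\mathbf 1[\kappa(t)>1/4].$$
Integration by parts in each coordinate, followed by Markov's inequality, gives
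$$\mathbb E\langle\Phi(t),t\rangle=\sum_i\mathbb E\Big[\frac{a^2-t_i^2}2\,\partial_i\Phi_i(t)\Big]\le\frac{a^2}2\cdot7\sqrt m\cdot4\rho.$$
Comparing with (15) yields $\sqrt m\ge d/(224\,a\rho)$, as required. ∎

### C.6 Proof of Theorem 4(b)

Let $s=\lfloor\Theta\rfloor$, $k=\lfloor\log_sH\rfloor\ge1$ and $\alpha=4\varepsilon/\nu$. The domain has $k$ blocks of $s$ points, each point of mass $\nu/(2k)$. One further point carries the remaining mass.

Identify $h\in[s]^k$ with the hypothesis that predicts 1 exactly on the points $(j,h_j)$. Let $C\subseteq[s]^k$ be a maximal set with pairwise Hamming distances greater than $k/2$.

For $t\in[s]^k$, let $P_t$ give label 1 with probability $\alpha$ at each point $(j,t_j)$, and label 0 in all other cases. If $\mathrm{ag}(h,t)$ counts the coordinates where $h$ and $t$ agree, then
$$\mathrm{err}(h)=\frac\nu2(1+\alpha)-\frac{\alpha\nu}k\,\mathrm{ag}(h,t)\le\nu.$$
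Distinct hypotheses are at distance greater than $\nu/2$, and $\Delta(C)\le s\nu/2$. Hence $P_t\in\mathcal P(\Theta,\nu)$.

By maximality, some codeword agrees with $t$ in at least $k/2$ coordinates. A successful proper output $\hat h$ must therefore agree with $t$ in at least $k/4$ coordinates. For uniform $t$, this gives $\mathbb E\,\mathrm{ag}(\hat h,t)\ge k/5$.

Let $m_j$ be the number of queries in block $j$, and put $T=s/(20\alpha)$. Compare the real run with a run on the same pool and seed in which every label in block $j$ is replaced by 0. The modified run is independent of $t_j$ and of the label noise in block $j$. Its output matches $t_j$ with probability $1/s$. Each of its first $\lfloor T\rfloor$ queries in block $j$ has true label 1 with probability $\alpha/s$. If none of them does, and $m_j\le T$, the two runs coincide. Hence
$$\Pr[\hat h_j=t_j,\ m_j\le T]\le\frac1s+\frac{\alpha T}s\le\frac1{10}.$$
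At most $m/T$ blocks have $m_j>T$. It follows that $k/5\le k/10+m/T$, and so $m\ge ks\nu/(800\,\varepsilon)$. ∎
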